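# BATCH BACK PROPAGATION WITH ONE HIDDEN LAYER IS UNIVERSAL, GIVEN SUITABLE INITIAL WEIGHTS AND LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Šíma derived the inefficiency of back-propagation from an NP-hardness result, and suggested that the initial weights might be important for the complexity of learning. We show that they can encode an entire learning algorithm. Let $A$ be any polynomial-time algorithm that turns a set of Boolean examples into a sigmoid network with one hidden layer. Without seeing the examples, we construct a constant learning rate and initial weights for a network with one hidden layer of polynomially many standard sigmoid nodes and a linear output node. On every training set of the given size, batch back-propagation for the quadratic error then reaches the function produced by $A$ in polynomially many epochs. The deviation is exponentially small at all Boolean points in the affine hull of the training inputs. Consequently, back-propagation learns every class that is learnable in polynomial time with such networks as hypotheses, including all parities under all distributions. Earlier simulations needed deep networks wired after the algorithm. Our weights and learning rate have polynomially many bits, but they are finely tuned, and the weights are exponentially large.

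## 1 Introduction

Back-propagation (Rumelhart et al., 1986) is gradient descent on the error of a feedforward network. Its known limitations are mostly derived from the training problem. Blum and Rivest (1992) proved this problem NP-complete for three threshold nodes. Šíma (1996) proved NP-hardness for three sigmoid nodes, under a condition on the output node.

Such theorems apply to all algorithms alike. They do not tell us whether back-propagation loses anything on tasks that some other method solves quickly. Šíma ended his paper with two suggestions. One was to let the learning algorithm construct the architecture. The other was that the initial weights matter for the complexity of learning. We will show that, for networks with one hidden layer, the second resource can replace the first.

There is considerable evidence that gradient descent is weaker than general algorithms. Parities are learned by Gaussian elimination but not by statistical queries (Kearns, 1998). Related bounds hold for networks with one hidden layer (Song et al., 2017; Goel et al., 2020), provided that the gradients are inexact. Barzilai and Shamir (2026) obtained lower bounds for unmodified stochastic gradient descent, assuming random initial weights and a condition on the gradients.

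The closest earlier results point the other way. Abbe and Sandon (2020) proved that stochastic gradient descent on a suitable network emulates any polynomial-time learning algorithm. Abbe et al. (2021) extended this to mini-batch and batch descent with sufficiently precise gradients. We take from these papers the idea of placing an algorithm in the initialization. Their networks contain a circuit for the algorithm, which is evaluated in the forward pass. They are therefore deep and specially wired, and they use activation functions with flat pieces. Chatziafratis et al. (2019) made gradient descent compute in much simpler models, but there the program is supplied in the training data.

For one hidden layer, the positive results on parities known to us concern special distributions (Daniely and Malach, 2020), few relevant bits (Barak et al., 2022), or few irrelevant bits (Abbe et al., 2025). Such a network has no room for a general circuit in its forward pass. Its hidden nodes influence one another only through the output error.

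We prove that this channel suffices. A fully connected network with one hidden layer of standard sigmoids, trained by ordinary batch back-propagation, simulates every polynomial-time training algorithm that outputs a network of the same kind. The training set is arbitrary, and all weights are trained with one constant learning rate. We assume distinct binary inputs, binary desired outputs, a linear output node and the quadratic error. The simulation is accurate on the affine hull of the training inputs, which is enough for distribution-free learning.

The construction is not a practical method. The learning rate and the initial weights are tuned to polynomially many bits, and the error becomes exponentially large before the last epoch. Unlike the deep simulations, it does not cover on-line training.

## 2 Back-Propagation for a Network with One Hidden Layer

We write an input as $x=(\xi_0,\xi_1,\ldots,\xi_n)\in X=\{1\}\times\{0,1\}^n$, so that thresholds are ordinary weights, and put $e_0=(1,0,\ldots,0)$. A *network* computes

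$$f(x)=u_0+\sum_i u_i\,\sigma(w_i\cdot x),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

For a hidden node $(u,w)$ we call $u$ its *output weight* and $z(x)=w\cdot x$ its *excitation*.

A *training set* is a set $T=\{(x_k,d_k): k=1,\ldots,t\}$ with distinct $x_k\in X$ and $d_k\in\{0,1\}$. Let $V$ be the real linear span of the $x_k$. Then $X\cap V$ consists of the binary points in their affine hull. The *residuals* are $r_k=f(x_k)-d_k$, and the error is $E=\frac12\sum_k r_k^2$. One *epoch* of back-propagation with learning rate $\eta$ makes the simultaneous updates

$$\begin{aligned}
u_0&\leftarrow u_0-\eta\sum_k r_k,\\
u&\leftarrow u-\eta\sum_k r_k\,\sigma(z(x_k)),\\
w&\leftarrow w-\eta u\sum_k r_k\,\sigma'(z(x_k))\,x_k .
\end{aligned}\tag{1}$$

Hidden weights move only in directions from $V$, which is why our result refers to $X\cap V$. We will use the following facts without further mention, for $x,x'\in X$:

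$$1\le x\cdot x'\le x\cdot x\le n+1,\qquad \sigma'(z)=e^{-|z|}\bigl(1+O(e^{-|z|})\bigr),\qquad \sigma'(z)\ge \tfrac14e^{-|z|}.$$

A *training algorithm* is a deterministic polynomial-time algorithm $A$ that receives $T$, in lexicographic order, and a string $\omega$. It outputs a network $h_T$ with rational weights, whose size it may choose. The string $\omega$ can hold parameters or random bits.

## 3 Back-Propagation Simulates Every Training Algorithm

**Theorem 1** *Let $A$ be a training algorithm. Given $n,t,p$ and $\omega$, one can compute in time polynomial in $n+t+p+|\omega|$ a network with rational weights, a rational $\eta>0$ and an integer $N$, with $N$ and $1/\eta$ polynomially bounded, such that the following holds. For every training set $T$ of $t$ examples, epochs $0,\ldots,N$ of (1) transform this network into a network $f$ with*

$$|f(x)-h_T(x)|\le 2^{-p}\qquad\text{for all }x\in X\cap V .$$

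*This remains true if the epochs are computed with a suitable polynomial number of bits.*

The idea is to use the size of the residuals as a clock. A nearly saturated node ignores small residuals. A large residual of one sign switches it, and its output weight then creates a still larger residual. A large residual of the other sign saturates it further, which postpones its switching by a controlled time. These delays serve as the wires of a circuit.

The circuit reads $T$, runs $A$, and produces residuals that write the answer into nodes which are still silent. The last two epochs erase the circuit and bring these nodes into action.

**Proof:** We first construct real weights, and round them at the end.

**A normal form.** Let $\bar d=\frac1t\sum_k d_k$. We may assume that

$$\Bigl|\,h_T(x)-\bar d+C-\sum_{j=1}^m c_j\,\sigma(w_j^*\cdot x)\Bigr|\le 2^{-p-2}\qquad(x\in X),\tag{2}$$

where $m$ and the positive rationals $C,c_j$ do not depend on $T$, and the $w_j^*$ are computable from $T$ in polynomial time. To see this, make the output weights of $h_T-\bar d$ non-negative using $\sigma(-z)=1-\sigma(z)$. Add a large $C$ to the constant term and write the result as a multiple of $\sigma(0)$. Round all coefficients and use one node for each possible binary digit. A node whose digit is zero gets a very negative constant excitation.

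Choose a polynomially large integer $q\ge\max\{p,m,|\omega|,t(n+1)^2\}$ such that $C,c_j,\|w_j^*\|\le2^{q-1}$ for all $T$. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $q$, independent of $T$ and of the epoch. We take $q$ above a constant depending on $A$, so that each of the finitely many such bounds is below $2^{q/2}$. Put

$$U=2^{10q},\qquad \delta=2^{-20q},\qquad M=2^{60q}.$$

The answer will be held by $2m$ *target nodes*. For $j\le m$ put $u_j=U+c_j$, $u_{m+j}=U$ and $w^*_{m+j}=-w_j^*$. Then

$$\sum_{j=1}^{2m}u_j\,\sigma(w_j^*\cdot x)=mU+\sum_{j=1}^m c_j\,\sigma(w_j^*\cdot x).\tag{3}$$

**Two moves for a target node.** Let $\theta_j,\theta_j'$ be numbers, fixed later, with $\theta_j\ge0$ and $\theta_j+40q\le\theta'_j\le2^{q/2}$. Target node $j$ starts with output weight $u_j$ and hidden weights $w_j^0=-\theta_je_0$. Its destination is

$$\bar w_j=w_j^0+\Pi(w_j^*-w_j^0),$$

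where $\Pi$ is the orthogonal projection onto $V$. Thus $\bar w_j\cdot x=w_j^*\cdot x$ for $x\in V$.

On the way it will rest at the minimizer $\hat w_j$ of

$$F_j(w)=\tfrac12\|w-\bar w_j\|^2+\sum_k e^{\theta_j'+w\cdot x_k},$$

which is a proximal point in the sense of Moreau (1965). The value of $F_j$ at $-(\theta_j'+\ln t)e_0$ is at most $2^{2q}$. Hence

$$\bar w_j=\hat w_j+\sum_k e^{\theta_j'+\hat w_j\cdot x_k}x_k,\qquad \sum_k e^{\theta_j'+\hat w_j\cdot x_k}\le2^{2q},\tag{4}$$

and $w_j^0-\hat w_j$ is a vector in $V$ of length at most $2^{q+2}$.

We can compute $\hat w_j$ to within $\delta$ in time $\mathrm{poly}$ from $T$ and $O(q)$ digits of $\theta_j,\theta'_j$. The substitution $v=w+\theta_j'e_0$ moves both parameters into the center of the quadratic term, and the minimizer is a non-expansive function of this center. Replacing the exponential by its tangent to the right of $2q$ preserves convexity and the minimizer. Now apply the ellipsoid method. It minimizes a polynomial-time computable convex function over a ball, to within $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel et al., 1988). By strong convexity, the resulting point is within $\sqrt{2\varepsilon}$ of the minimizer.

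Next we project onto $V$, solve a linear system and round. This gives multiples $\alpha_{jk}$ of $\delta$ such that

$$\Bigl\|w_j^0-\sum_k\alpha_{jk}x_k-\hat w_j\Bigr\|\le\mathrm{poly}\cdot\delta,\qquad|\alpha_{jk}|<2^{3q}.\tag{5}$$

The second bound follows from Cramer's rule and $(n+1)!\le2^q$. By (4) we have $(w_j^0-\hat w_j)\cdot x_1\ge38q$. So there is an index $k_j$ with $\alpha_{jk_j}\ge1$.

**Slices and the circuit.** We hash modulo primes, as in Fredman et al. (1984). Let $\pi$ be one of the first $nt$ primes and put $\phi_\pi(x)=\sum_{i=0}^n(2^i\bmod\pi)\,\xi_i$. A *slice* is a set

$$G(\pi,a,s,i)=\{x\in X:\ \phi_\pi(x)=a,\ x\cdot x=s,\ \xi_i=1\},$$

where $0\le a\le(n+1)\pi$, $1\le s\le n+1$ and $0\le i\le n$. There are polynomially many slices. Each is the zero set in $X$ of the integer-valued affine form

$$\lambda_G(x)=(\xi_i-1)+2(\xi_0+\cdots+\xi_n-s)+2(n+1)(\phi_\pi(x)-a).$$

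A slice *isolates* $x_k$ if it contains $x_k$ and no other training input. Two distinct inputs have equal $\phi_\pi$ for at most $n$ primes, because each such prime divides the same non-zero integer of absolute value below $2^{n+1}$. So every $x_k$ is isolated by some $G(\pi,a,s,0)$. The slice $G(\pi,a,s,i)$ then isolates an input exactly when coordinate $i$ of $x_k$ is 1.

Therefore $T$ can be decoded in polynomial time from two bits per slice. The first says whether the slice isolates an input, and the second whether it isolates an input with $d_k=1$. Let $G_k$ be the first slice that isolates $x_k$.

Fix a NAND circuit with $L\le\mathrm{poly}$ wires, numbered topologically. Its input wires carry these bits, together with constants, including the digits of $\theta_j,\theta_j'$. It computes $T$, the $w_j^*$, the $\alpha_{jk}$, the $k_j$ and the $G_k$. For each condition in the last column of Table 1 below, it has an output wire whose value is 0 exactly when the condition holds. Let $\beta_l$ be the value of wire $l$. The number $L$ does not depend on the values of the constants, so we may still choose them.

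**The scales.** Put $\tau_j=4(L+j)$ for $j=1,\ldots,2m$, and $N=4(L+2m)+7$. Let $H\ge n+2$ be a polynomial bound on the number of hidden nodes in the construction, not counting the copies of the last clock. This bound depends only on $n,t,m,q,L$. Put $K=2H+4$ and define, in this order,

$$\begin{gathered}
R_0=1,\quad R_1=M,\quad R_2=M^2,\quad R_3=M^{2(n+1)N+3},\\
R_\tau=MR_{\tau-1}\quad(4\le\tau\le N-2),\qquad \bar R=R_{N-2},\\
D=2\ln(M\bar R),\qquad Q=6t(n+1)D,\qquad \Lambda=6QD,\\
B=HQ+\Lambda\bigl(1+\max_{G,x}|\lambda_G(x)|\bigr),\\
R_{N-1}=2^{\lceil6B\rceil},\qquad R_N=MR_{N-1},\qquad
\eta=\frac1{Kt}\Bigl(1-\frac{mU+C}{R_N}\Bigr).
\end{gathered}\tag{6}$$

The numbers $D,Q,\Lambda,B,\ln R_N$ and $1/\eta$ are all $\mathrm{poly}$. Finally set

$$\theta_j=\ln(\eta u_jR_{\tau_j+2}),\qquad\theta_j'=\ln(\eta u_jR_N).\tag{7}$$

These satisfy the assumptions made above.

**Latches.** A *latch* has a *trigger epoch* $\tau$, an initial output weight $u$ of sign $(-1)^{\tau+1}$, and a *gain* $g$. Its initial excitation is the constant $z$ given by $\eta|u|e^z=g$. We use two kinds.

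- There is a *clock* for every $\tau<N$ that is not of the form $\tau_j$, $\tau_j+1$ or $\tau_j+2$. It has $|u|=R_{\tau+1}$ and $g=M^{1/2}/R_\tau$. The last clock, with $\tau=N-1$, is split into copies that have this same gain and share the output weight equally. We take as many copies as are needed to have $K-1$ clocks in total.
- There is a *copier* for every $\tau\in\{4l,4l+1\}$, $l=1,\ldots,L$. It has $|u|=QR_{\tau+1}$ and $g=1/(2t(n+1)R_\tau)$.

**Cells.** A *cell* belongs to a slice $G=G(\pi,a,s,i)$. Its initial output weight $u\in[R_3,\bar R]$ is called its *payload*. Its initial excitation is $\Lambda\lambda_G(x)+b$. The cell is *raising* if $b<0$ and *lowering* if $b>0$. Its *gain* at $x\in G$ is $\eta su\,e^{-|z(x)|}$.

Each cell has two *companions*. They have excitations $\Lambda(\frac12-\lambda_G)$ and $\Lambda(-\frac12-\lambda_G)$, and output weights $u\sigma(-b)$ and $u\sigma(b)$, respectively. Checking the cases $\lambda_G>0$, $\lambda_G=0$ and $\lambda_G<0$ shows that the three nodes initially add up to the constant $u$, with error below $1/M$.

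A cell has up to three distinguished epochs.

- Its *selection epoch* $\tau_{\rm sel}$ is 1 for a lowering cell. It is 2 for a raising cell, unless we specify 0.
- It may be *tested* on a wire $l$. Then $\tau_{\rm test}$ is $4l+1$ for a lowering cell and $4l+2$ for a raising cell.
- It has a later *trigger epoch* $\tau_{\rm trig}\ge3$, together with a *level* $P\in[R_{\tau_{\rm trig}},\bar R]$.

A cell is either *fast* or *slow*. Put $\kappa_{\rm trig}=9D/P$ for a fast cell. For a slow cell put $\kappa_{\rm trig}=\zeta/P$, where $\zeta e^\zeta=9D$.

For $1/\bar R\le y\le M^{-1/2}$, let $Z(y)>1$ solve $Ze^{-Z}=y$. Then $\ln(1/y)\le Z(y)\le D$. Define

$$\kappa_{\rm test}=\frac{Z(\kappa_{\rm trig}R_{\tau_{\rm test}})}{R_{\tau_{\rm test}}},\qquad
\kappa_{\rm sel}=\frac{Z(\kappa_{\rm test}R_{\tau_{\rm sel}})}{R_{\tau_{\rm sel}}},$$

with $\kappa_{\rm test}=\kappa_{\rm trig}$ for an untested cell. Thus

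$$\kappa_{\rm sel}\exp(-\kappa_{\rm sel}R_{\tau_{\rm sel}})=\kappa_{\rm test},\qquad
\kappa_{\rm test}\exp(-\kappa_{\rm test}R_{\tau_{\rm test}})=\kappa_{\rm trig},\tag{8}$$

the second equation applying to tested cells. We choose $|b|$ so that the initial gain is $\kappa_{\rm sel}$. Gains between $1/(2\bar R)$ and $2D$ correspond to $\ln M\le|z|\le D$.

Call a cell *active* if all of the following hold:

- its slice isolates some $x_k$;
- $d_k=1$, in case $\tau_{\rm sel}=0$;
- the wire on which it is tested, if any, has value 0.

Wire $l$ is implemented by fast raising cells with trigger epoch $4l-1$, level $R_{4l-1}$ and payload $QR_{4l}$.

- The first input bit of $G$ has one untested cell on $G$.
- The second input bit of $G$ has one untested cell on $G$ with $\tau_{\rm sel}=0$.
- A constant 1 has an untested cell on every slice. A constant 0 has no cell.
- A NAND wire has, for every slice and each of its two predecessors, a cell tested on that predecessor.

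Let $\nu_{lk}\le H$ be the number of active cells of wire $l$ whose slice isolates $x_k$. By construction, $\beta_l=1$ if and only if $\nu_{lk}>0$ for some $k$.

The remaining cells are listed in Table 1. There is one for every $j$, every slice $G$ and every indicated integer $\iota$. Each is tested on the output wire of its condition, so it is active exactly when the condition holds.

| Type | Trigger | Level | Payload | Condition: for some $k$, $G=G_k$ and |
|---|---|---|---|---|
| fast, lowering | $\tau_j$ | $R_{\tau_j}$ | $R_{\tau_j+1}$ | $\alpha_{jk}>0$ |
| fast, raising, $-20q\le \iota<3q$ | $\tau_j+1$ | $R_{\tau_j+1}$ | $2^\iota R_{\tau_j+2}$ | $\alpha_{jk}>0$ has the binary digit $2^\iota$ |
| slow, lowering, $-20q\le \iota<3q$ | $\tau_j$ | $R_{\tau_j}$ | $2^\iota R_{\tau_j+2}$ | $-\alpha_{jk}>0$ has the binary digit $2^\iota$ |
| fast, lowering, $0\le \iota<3q$ | $\tau_j+2$ | $2^\iota R_{\tau_j+2}$ | $R_{\tau_j+3}$ | $k=k_j$ and $2^\iota\le\alpha_{jk}<2^{\iota+1}$ |

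Table 1: The cells that write into target node $j$.

Choose $u_0$ so that initially $|f-2|\le\delta$ on $X$. This completes the construction, which does not depend on $T$.

**The intended run.** Let $r_k^\tau$ be the residuals used in epoch $\tau$. Define

$$a_k^\tau=\begin{cases}
2-d_k&\tau=0,\\
1+Q\nu_{lk}&\tau=4l,\\
(-1)^\tau(1+Q\beta_l)&\tau=4l+1,\ 4l+2,\\
-[\alpha_{jk}>0]&\tau=\tau_j+1,\\
\alpha_{jk}&\tau=\tau_j+2,\\
-[k=k_j]&\tau=\tau_j+3,\\
(-1)^\tau&\text{otherwise},
\end{cases}\tag{9}$$

where $1\le l\le L$ and brackets denote truth values. We claim that for all $\tau\le N$ and all $k$,

$$|r_k^\tau-a_k^\tau R_\tau|\le\delta R_\tau,\tag{10}$$

and moreover that

$$\tfrac13R_{\tau_j}\le r_k^{\tau_j+1}\le3R_{\tau_j}\qquad\text{if }\alpha_{jk}\le0.\tag{11}$$

For example, let $t=3$, $(\alpha_{j1},\alpha_{j2},\alpha_{j3})=(\frac52,-1,0)$ and $R=R_{\tau_j}$. In epochs $\tau_j,\ldots,\tau_j+3$ the residuals are roughly

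$$R\,(1,1,1),\qquad(-MR,\Theta(R),\Theta(R)),\qquad M^2R\,(\tfrac52,-1,0),\qquad M^3R\,(-1,0,0).$$

The slow cells need two positive residuals in succession. This is how both signs come to appear on the new scale in the third vector.

We prove (10) and (11) by induction. Assume them for the epochs performed so far. We describe what every node has done in these epochs, and deduce the claim for the next one.

Since $|a_k^\tau|\le2^{3q}$, we have for every $\tau$, summing over performed epochs,

$$\sum_{\tau'<\tau}\max_k|r_k^{\tau'}|\le2^{-56q}R_\tau.\tag{12}$$

Call a node *frozen* if its excitation has one sign on all of $X$ and absolute value at least $M^{1/3}$. All output weights and residuals are at most $\mathrm{poly}\cdot R_N$, and $\ln R_N\le\mathrm{poly}$. So treating a frozen node as permanently equal to 0 or 1 causes errors below $\exp(-2^q)$, which we omit.

Up to epoch $N-2$, the residuals are at most $2\bar R$ in absolute value. The output weights of cells, companions and copiers are at most $3\bar R$. Since $e^{-D}=(M\bar R)^{-2}$, we obtain:

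$(*)$ Through epoch $N-2$, the examples at which such a node has $|z(x_k)|\ge D$ change its excitations by less than $1/M$ in total.

Whenever $|z(x_k)|$ is shown below to pass $D$, it passes $D+1$.

**Behavior of the latches.** Before its trigger epoch $\tau$, the excitations of a latch change by at most $\delta$, and its output weight changes by a factor $1+O(\delta)$. Both statements follow from (12). During this time $e^z\le\mathrm{poly}\cdot M^{-1/2}$. In epoch $\tau$, therefore, $z(x)$ increases by

$$g\sum_k(1+O(\delta))\,(-1)^\tau r_k^\tau\;x_k\cdot x .$$

In every trigger epoch of a latch, $(-1)^\tau a_k^\tau$ is non-negative for all $k$ and at least 1 for some $k$.

For a clock the increase is at least $M^{1/2}/2$ at every $x\in X$. We say that the clock *fires*. It is then frozen at 1.

For a copier of wire $l$ with $\beta_l=1$, the increase lies between $2.9D$ and $HQ$. Its initial excitation is at least $-D$. So it also fires, and by $(*)$ it keeps $D\le z\le B$ through epoch $N-2$.

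If $\beta_l=0$, the increase is at most 1. In the next epoch all residuals have the opposite sign and are about $M$ times larger. All excitations of the copier then fall by at least $M/\mathrm{poly}$, and it is frozen at 0.

**Behavior of the cells through epoch $N-2$.** A fast cell is *due* in epoch $\tau_{\rm trig}$, and a slow cell one epoch later. A cell that is due in epoch $\tau$ has payload at least $\delta R_{\tau+1}$. By (12), its output weight is $u(1+O(\delta))$ through that epoch.

The displacements found below add up to less than $3QD$ at each $x\in X$. Hence $|z|\le B$ on $X$, and $|z|>D+1$ outside $G$. By $(*)$, we may ignore the examples outside $G$. Likewise, the excitations of the companions, and of cells whose slice contains no training input, change by less than $1/M$.

If $G$ isolates $x_k$ and the gain there is $\kappa$, then an epoch changes $z(x_k)$ by $-\kappa r_k(1+O(\delta))$. At other inputs the change is no larger. While a cell waits for its next distinguished epoch $\tau$, its gain is at most $10D/R_\tau$. By (12), it moves by only $\mathrm{poly}\cdot\delta$ during this time. It remains to examine the distinguished epochs.

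*Selection.* All residuals have the sign that increases $|z|$ on $G$. Put $Z_0=\kappa_{\rm sel}R_{\tau_{\rm sel}}$. Since $\kappa_{\rm test}\le9D/R_3$, we have

$$2(n+1)N\ln M\le Z_0\le D.$$

No excitation moves by more than $3tD$. Suppose that $G$ isolates $x_k$ and $|a_k^{\tau_{\rm sel}}|=1$. Then (8) shows that the new gain is $\kappa_{\rm test}(1\pm\mathrm{poly}\cdot\delta)$.

Otherwise every training input $x_k\in G$ satisfies

$$\sum_{x_{k'}\in G}|a_{k'}^{\tau_{\rm sel}}|\;x_{k'}\cdot x_k\ge s+1 .$$

So $|z(x_k)|$ grows by at least $Z_0+Z_0/(n+1)-\mathrm{poly}\cdot\delta$. The new gain is at most $2\kappa_{\rm test}M^{-2N}$. Using $u\ge R_3$ and $\bar R=R_3M^{N-5}$, we get

$$e^{-|z(x_k)|}\le\mathrm{poly}\cdot M^{-2N}R_3^{-2}=\mathrm{poly}\cdot M^{-10}\bar R^{-2}<e^{-D-1}.$$

From then on, $(*)$ applies to all examples.

*Test.* The residual again increases $|z|$. If the wire has value 0, then (8) gives the new gain $\kappa_{\rm trig}(1\pm\mathrm{poly}\cdot\delta)$. If it has value 1, then $|z(x_k)|$ grows by an amount between $Q$ and $2QD$, and from then on $(*)$ applies to all examples.

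*Trigger.* Exactly the active cells reach this stage. For a fast cell, (9), (10) and Table 1 show that the residual at $x_k$ has the sign that decreases $|z|$, and absolute value between $P/3$ and $3P$. So $z(x_k)$ moves by between $2.9D$ and $28D$. It changes sign and ends with $|z(x_k)|>D+1$. We say that the cell *fires at* $x_k$.

For a slow cell, the residual in epoch $\tau_j$ is $P(1\pm\delta)$. This raises the gain to $(9D/P)(1\pm\mathrm{poly}\cdot\delta)$. By (11), the cell fires in the next epoch, just as a fast cell would.

Thus the active cells fire when they are due. The product of the payload and $\sigma(z(x_k))$ then rises or falls by the payload, according to the type of the cell, with error $\mathrm{poly}$. Apart from this, the product stays within $\mathrm{poly}$ of its initial value at every training input.

**Epoch $N-1$ erases the circuit.** We first show that, at the start of this epoch, all cells, companions and fired copiers have output weight at least $e^{-D}$.

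A cell retains at least half of its payload through the epoch in which it is due. Afterwards its excitations change by less than $1/M$, so each $\sigma(z(x_k))$ changes by less than a factor of 2. The residuals in epoch $N-2$ are $-\bar R(1\pm\delta)$. By (12), the resulting increase of the output weight exceeds all other changes since the cell was due.

The same argument applies to a companion from epoch 0 on, and its initial output weight is at least $e^{-D}$. The output weight of a fired copier gains at least $\eta t\bar R/2$ in epoch $N-2$. This exceeds twice its previous absolute value.

In epoch $N-1$ all residuals are at least $R_{N-1}/2$, and these nodes have $|z|\le B$ on $X$. Each of their excitations therefore falls by at least

$$\tfrac18\,\eta\,e^{-D-B}R_{N-1}\ge M.$$

They are all frozen at 0.

**Behavior of the target nodes.** By (7) and (12), the weights of target node $j$ move by at most $\mathrm{poly}\cdot2^{-56q}$ before epoch $\tau_j+2$. In that epoch, by (7) and (10), its hidden weights change by $-\sum_k\alpha_{jk}x_k$, with error $\mathrm{poly}\cdot\delta$. By (5), they are now within $\mathrm{poly}\cdot\delta$ of $\hat w_j$. The output weight changes by at most $\mathrm{poly}\cdot2^{3q}/U$, a relative change of $\mathrm{poly}\cdot2^{-17q}$.

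From then until epoch $N$, we have by (4)

$$\eta u_jR_N\sum_ke^{z(x_k)}\le2^{2q+1}.$$

So (12) bounds the further movement of the weights by $\mathrm{poly}\cdot2^{-54q}$. Before the last update, the target nodes together contribute less than $\delta$ to each $f(x_k)$.

**The induction step.** For $\tau=0$, (10) holds by the choice of $u_0$. For $\tau\ge1$, split the change of $f(x_k)$ since the start into two parts. The first is the sum of the initial output weights times the changes of the hidden outputs. The second is the sum of the changes of the output weights times the current hidden outputs, plus the change of $u_0$.

By (12), the second part is at most $\mathrm{poly}\cdot2^{-56q}R_\tau$. In the first part, the nodes that fired in epoch $\tau-1$ contribute $a_k^\tau R_\tau$, with error $\mathrm{poly}\cdot M^{1/2}$. This is seen by comparing (9) with the output weights of the latches and the payloads of the cells. Nodes that fired earlier contribute at most $\mathrm{poly}\cdot2^{3q}R_{\tau-1}$. The others contribute at most $\mathrm{poly}\cdot M^{1/2}$. For $\tau=N$, the erasure adds at most $H\bar R$. The total error is at most $\mathrm{poly}\cdot M^{-1/2}R_\tau\le\delta R_\tau$, which proves (10).

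For (11), note that no node fires at $x_k$ in epoch $\tau_j$ if $\alpha_{jk}\le0$. Every node is frozen, or falls under $(*)$ at $x_k$, or is still waiting. So the changes of hidden weights alter $f(x_k)$ by at most $\mathrm{poly}$. The copies of the last clock still have total output below 1. Hence the changes of output weights alter $f(x_k)$ by at most

$$(H+2)\,\eta t\,(1+\delta)R_{\tau_j}\le\tfrac12(1+\delta)R_{\tau_j}.$$

This proves (11) and completes the induction.

**The last epoch.** All residuals in epoch $N$ are $-R_N(1\pm\delta)$. By (7) and the estimates for the target nodes, the hidden weights of target node $j$ change by

$$\sum_k\bigl(1\pm\mathrm{poly}\cdot2^{-17q}\bigr)\,e^{\theta_j'+\hat w_j\cdot x_k}x_k .$$

By (4), they end within $\mathrm{poly}\cdot2^{-15q}$ of $\bar w_j$. The output weight ends within $\mathrm{poly}\cdot2^{-7q}$ of $u_j$. So on $X\cap V$ the target nodes compute the sum (3), with error $\mathrm{poly}\cdot2^{-5q}$.

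All other hidden nodes are frozen, and exactly the $K-1$ clocks are frozen at 1. Before the last epoch, these clocks and $u_0$ add up to a constant $c$. We have $c=-R_N(1+O(\delta))$ and $r_k^N=c-d_k+O(\delta)$. Each of these $K$ weights changes by $-\eta\sum_kr_k^N$. By (6), the new constant is

$$(1-\eta Kt)\,c+\eta Kt\,\bar d+O(\delta)=-(mU+C)+\bar d\pm\mathrm{poly}\cdot2^{-10q}.$$

Together with (2) and (3), this gives $|f-h_T|\le2^{-p-1}$ on $X\cap V$.

**Finite precision.** All weights in this run are at most $2^{\mathrm{poly}}$ in absolute value. Since $\sigma,\sigma',\sigma''$ are bounded, both the map (1) and the value $f(x)$ are $2^{\mathrm{poly}}$-Lipschitz functions of the weights within distance 1 of the run. There are polynomially many epochs. So, for a suitable polynomial $q'$, errors of size $2^{-q'}$ in the initial weights and in each update change the final $f$ by at most $2^{-p-1}$.

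The initial weights are defined by arithmetic, logarithms, exponentials and monotone equations in one variable. They can therefore be computed to this precision in polynomial time. □

By (10), the error exceeds $1/4$ until the last update. So if $h_T$ fits $T$ closely and $p$ is large enough, the usual rule of stopping at a small error halts back-propagation at the right moment.

**Corollary 1** *Draw $S$ independent inputs from any distribution on $X$, label them by any parity function $\chi$, and delete repetitions. From $n$, $p$ and the number of remaining examples, one can compute in polynomial time initial weights, a learning rate and a polynomial number of epochs with the following property. Back-propagation reaches a network $f$ with $|f-\chi|\le2^{-p}$ on the training set. The same inequality holds at a fresh input with probability at least $1-(2n+1)/(S+1)$, taken over all $S+1$ inputs.*

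**Proof:** Let $A$ find a consistent parity, on an index set $I$, by Gaussian elimination. It outputs

$$\sum_{i=1}^n(-1)^{i+1}\sigma\Bigl(\Omega\bigl(\textstyle\sum_{l\in I}\xi_l-i+\tfrac12\bigr)\Bigr).$$

For a polynomially large $\Omega$, this is within $2^{-p-1}$ of that parity. Apply Theorem 1 with $p+1$ in place of $p$.

The inequality can then fail only at an input outside $V$, or outside the span of the training inputs in $GF(2)^n$. Among $S+1$ vectors in a space of dimension $d$, at most $d$ lie outside the span of the others. By symmetry, the two events have probabilities at most $(n+1)/(S+1)$ and $n/(S+1)$. □

## 4 What Back-Propagation Can Learn

We now pass from training sets to distribution-free learning. The *margin* of a network $h$ on an example $(x,d)$ is $(2d-1)(h(x)-\frac12)$. We count the example as correctly classified if the margin is at least $1/6$.

A class of Boolean functions is *learnable with one hidden layer* if there is a randomized algorithm with the following property. It receives $n$, $\varepsilon$, a bound on the size of the target function, and examples drawn from an arbitrary distribution. In time polynomial in $n$, $1/\varepsilon$ and the size bound, it outputs a network with rational weights. With probability at least $1-\varepsilon$, this network has error probability at most $\varepsilon$. Threshold circuits of depth two are included among the possible hypotheses, since steep sigmoids approximate threshold nodes.

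The class is *learnable by back-propagation* if the algorithm can be taken to have the following form. It draws examples and deletes repetitions. Knowing only its parameters, its random bits and the number of examples left, it chooses an initial network, a learning rate and a number of epochs. It then runs (1) with polynomial precision and outputs the result.

**Theorem 2** *A class of Boolean functions is learnable by back-propagation if and only if it is learnable with one hidden layer.*

**Proof:** One direction holds by definition. For the other we must allow for the deleted repetitions. We use exception lists (Board and Pitt, 1992) and the compression argument of Littlestone and Warmuth (1986).

Put $\gamma=\varepsilon^2/100$, and let the given learner use $t_0$ examples at accuracy $\gamma$. Draw $S$ examples and let $T$ be the set of distinct ones. The training algorithm $A$ runs the learner on the uniform distribution over $T$, with all random choices supplied by $\omega$. With probability at least $1-\gamma$, it obtains a network $h$ that misclassifies at most $\gamma S$ members of $T$.

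By approximate evaluation, $A$ marks all examples with margin below $1/12$, while marking only misclassified ones. It forms $\frac12+6(h-\frac12)$ and adds one node for each marked example. This node is nearly 1 at that input and nearly 0 elsewhere, and it has a large output weight of the required sign. The resulting network $h_T$ has margin at least $1/3$ on all of $T$.

Once the learner's own random bits are fixed, $h_T$ is determined by a sequence of $t_0$ examples and a set of at most $\gamma S$ examples. By a union bound over these choices, the probability that $h_T$ has margin below $1/3$ on a set of measure above $\varepsilon/2$ is at most

$$\gamma+S^{t_0}(e/\gamma)^{\gamma S}(1-\varepsilon/2)^{S-t_0-\gamma S}.$$

Since $\gamma\ln(e/\gamma)\le\varepsilon/8$, this is at most $\varepsilon/2$ for a polynomially large $S$.

As in Corollary 1, the expected measure of $X\setminus V$ is at most $(n+1)/(S+1)$. For a polynomially large $S$, this measure exceeds $\varepsilon/2$ with probability at most $\varepsilon/2$.

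Now apply Theorem 1 with $p=3$. At every point of $X\cap V$ where $h_T$ has margin at least $1/3$, the final network has margin at least $1/3-1/8>1/6$. □

Theorem 2 also limits what can be proved against back-propagation. If $P=NP$, a consistent depth-two threshold circuit of a given size can be found in polynomial time. These circuits would then be learnable with one hidden layer, and hence by back-propagation. So a proof that back-propagation cannot learn them, in the above sense, would prove $P\ne NP$.

## 5 Conclusions

We have shown that batch back-propagation for the quadratic error, in a network with one hidden layer of standard sigmoids and a linear output, can simulate any polynomial-time algorithm that trains such networks on Boolean data. The simulation holds on the affine hull of the training inputs. It needs only polynomially many nodes, a suitable constant learning rate and suitable initial weights. This confirms Šíma's suggestion about initial weights in a strong form. It also shows that constructive algorithms with one hidden layer learn no more, in polynomial time, than back-propagation in a sufficiently wide network.

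Our method depends on exponentially large residuals and on the presence of all examples in every epoch. We do not know whether the result holds with polynomially bounded weights, with a sigmoid output node, or for on-line training. It makes no claim about the usual random initializations.
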